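\documentclass[10pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hmargin=2.2cm,vmargin=2.2cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathcal D}
\newcommand{\E}{\mathcal E}
\newcommand{\HH}{\mathcal H}
\newcommand{\II}{\mathrm{II}}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title{\textbf{Steering a nonlinear age, space and two-sex structured population through its males: the role of the shape of the habitat}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether a diffusive, age-structured, two-sex population can be driven exactly to a positive state by acting on the males alone, in a compact part of the habitat. Births are the product of the fertile female density and a saturating function $h$ of the fertile male density, with $(1/h)''>0$. Neither sex is fertile at birth. For the positive results, the controlled ages surround the age of male maturity, where fertility sets in at a finite order, and the fertility kernels have the corresponding regularity.

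Under Neumann conditions in a bounded Lipschitz habitat, we prove that the system is locally controllable to its positive homogeneous equilibrium in every time larger than the life span if and only if the habitat is a Coxeter polytope and $h$ is analytic at the equilibrium. In the plane, this leaves the rectangles and three triangles. In every smooth habitat of dimension at least two, the linearized system is null controllable, but the nonlinear system is not locally controllable in any time.

Under Dirichlet conditions in a smooth habitat, if $h'(0)h''(0)\neq0$, no control brings the population onto a positive uncontrolled trajectory unless the two have the same births from the start.
\end{abstract}

\noindent\textbf{Key words}: two-sex population dynamics, exact controllability, linear test, method of characteristics, reflection groups.\\
\textbf{AMS subject classifications.} 93B05, 93C20, 92D25, 35P05

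\section{Introduction and Main results}

This paper concerns the control of a two-sex population through one sex only. Let $(m,f)$ solve
\begin{equation}\label{sys}
\left\{
\begin{array}{ll}
m_t+m_a-K_m\Delta m+\mu_m m=\chi_{\Xi}v&\text{in }Q,\\
f_t+f_a-K_f\Delta f+\mu_f f=0&\text{in }Q,\\
\mathcal Bm=\mathcal Bf=0&\text{on }\Sigma,\\
m(x,a,0)=m_0,\quad f(x,a,0)=f_0&\text{in }Q_A,\\
m(x,0,t)=(1-\gamma)N(x,t),\quad f(x,0,t)=\gamma N(x,t)&\text{in }Q_T,\\
N=h(M)F,\quad M=\int_0^A\lambda(a)m\,da,\quad F=\int_0^A\beta(a)f\,da&\text{in }Q_T.
\end{array}\right.
\end{equation}
The habitat $\Omega\subset\R^n$ is a bounded connected Lipschitz open set, $A$ is the life span, $K_m,K_f>0$ and $\gamma\in(0,1)$. We write $Q_A=\Omega\times(0,A)$, $Q_T=\Omega\times(0,T)$, $Q=Q_A\times(0,T)$ and $\Sigma=\partial\Omega\times(0,A)\times(0,T)$. The boundary condition is either of Neumann type, $\mathcal B=\partial_\nu$, or of Dirichlet type, $\mathcal B=\mathrm{Id}$. The control $v\in L^2(\Xi)$ acts in
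\[
\Xi=\omega\times(a_1,a_2)\times(0,T),
\]
where $0\le a_1<a_2\le A$ and $\omega$ is a nonempty open set with $\overline\omega\subset\Omega$. The data $m_0,f_0$ belong to $L^2(Q_A)$.

The unknowns $m$ and $f$ are the male and female densities, $M$ and $F$ are their fertile parts, and $N$ is the density of newborns. This is the model of Simpor\'e and Traor\'e \cite{ST}, who use Dirichlet conditions, with a birth rate of the product form $\beta(a)h(M)$.

Throughout, we assume
\[
(H_1):\quad \mu_m,\mu_f\in L^1_{loc}([0,A)),\quad \mu_m,\mu_f\ge0,\quad \int_0^A\mu_m\,da=\int_0^A\mu_f\,da=+\infty,
\]
\[
(H_2):\left\{\begin{array}{l}
\lambda,\beta\in L^\infty(0,A)\text{ are nonnegative and nonzero},\\
\ell:=\min\supp\lambda>0,\quad b:=\min\supp\beta>0,
\end{array}\right.
\]
\[
(H_3):\left\{\begin{array}{l}
h\text{ is bounded},\quad h=0\text{ on }(-\infty,0],\quad h\in C^\infty([0,\infty)),\\
h'>0\text{ and }(1/h)''>0\text{ on }(0,\infty).
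\end{array}\right.
\]
The last inequality is automatic if $h$ is concave on $(0,\infty)$. The usual mating functions $p/(c+p)$ and $1-e^{-cp}$ satisfy $(H_3)$. We set
\[
b^*=\max\supp\beta,\quad \pi_m(a)=e^{-\int_0^a\mu_m},\quad \pi_f(a)=e^{-\int_0^a\mu_f},\quad k_m=\lambda\pi_m,\quad k_f=\beta\pi_f,
\]
and extend $k_m,k_f$ by zero to $\R$. For the positive results only, we also need
\[
(H_4):\left\{\begin{array}{l}
a_1<\ell<a_2,\\
\text{for some integer }q\ge1,\text{ the distributions }k_m^{(q)},k_f^{(q)}\text{ are finite measures on }\R\\
\text{and }k_m^{(q)}\text{ has an atom at }\ell.
\end{array}\right.
\]
The second condition holds with $q=1$ if $\lambda$ and $\beta$ have bounded variation and $\lambda(\ell^+)>0$. Larger values of $q$ allow a gradual onset of order $(a-\ell)^{q-1}$.

Under Neumann conditions, a positive equilibrium independent of $x$ exists exactly when $\gamma(\sup h)\int k_f>1$. We assume this whenever the equilibrium is mentioned. It is given by
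\[
\bar m=(1-\gamma)\bar N\pi_m,\quad \bar f=\gamma\bar N\pi_f,\quad
\bar M=(1-\gamma)\bar N\!\int\! k_m,\quad \bar F=\gamma\bar N\!\int\! k_f,\quad \bar N=h(\bar M)\bar F.
\]
We measure the distance to it by
\[
\delta(m_0,f_0)=\|m_0/\bar m-1\|_{L^\infty(Q_A)}+\|f_0/\bar f-1\|_{L^\infty(Q_A)}.
\]
System \eqref{sys} is \emph{locally controllable in time $T$} if, for every $\varepsilon>0$, all data with $\delta(m_0,f_0)$ small enough can be steered to $(m,f)(T)=(\bar m,\bar f)$ by a control with $\|v\|_{L^2(\Xi)}\le\varepsilon$. This is impossible for $T<A$, since the control has no influence on the females who are older than $T$ at time $T$.

Our main result is the following.

\begin{theorem}\label{T1}
Assume $(H_1)$--$(H_4)$ and Neumann conditions. The following are equivalent.
\begin{itemize}
\item[(i)] System \eqref{sys} is locally controllable in every time $T>A$.
\item[(ii)] System \eqref{sys} is locally controllable in some time $T<A+b$.
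\item[(iii)] $h$ is real analytic near $\bar M$, and $\Omega$ is a Coxeter polytope, that is, a convex polytope whose dihedral angles all have the form $\pi/k$ with $k$ an integer.
\end{itemize}
If they hold and $T>A$, then for $\delta(m_0,f_0)$ small the control can be chosen so that
\begin{equation}\label{pos}
\|v\|_{L^\infty(\Xi)}+\|m/\bar m-1\|_{L^\infty(Q)}+\|f/\bar f-1\|_{L^\infty(Q)}\le C\delta(m_0,f_0).
\end{equation}
In particular both densities stay positive. The implication (ii)$\Rightarrow$(iii) does not use $(H_4)$.
\end{theorem}

Intervals and rectangular boxes are Coxeter polytopes. In the plane, the complete list consists of the rectangles and the triangles with angles $(\frac\pi3,\frac\pi3,\frac\pi3)$, $(\frac\pi2,\frac\pi4,\frac\pi4)$ and $(\frac\pi2,\frac\pi3,\frac\pi6)$. The answer does not depend on the size or the position of $\omega$.

The linearized system, obtained from \eqref{sys} by taking $N=h(\bar M)F+h'(\bar M)\bar FM$, does not detect these conditions.

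\begin{theorem}\label{T2}
Assume $(H_1)$--$(H_4)$ and Neumann conditions. Let $\Omega$ be of class $C^\infty$ or a Coxeter polytope, and let $T>A$.
\begin{itemize}
\item[(1)] The linearized system is null controllable in time $T$, for all data in $L^2(Q_A)^2$.
\item[(2)] If $\delta(m_0,f_0)$ is small, there is a control for \eqref{sys} such that \eqref{pos} holds and $\delta(m(T),f(T))\le C\delta(m_0,f_0)^2$.
\end{itemize}
\end{theorem}

By iterating (2), one approaches the equilibrium at a doubly exponential rate. The next result shows that in a curved habitat it is nevertheless never reached.

\begin{theorem}\label{T3}
Assume $(H_1)$--$(H_3)$, Neumann conditions, and one of the following.
\begin{itemize}
\item[(a)] $n\ge2$ and $\partial\Omega$ has a relatively open $C^\infty$ piece on which the second fundamental form is definite. (Every bounded $C^\infty$ domain has one.)
\item[(b)] $h$ is nowhere analytic on $(0,\infty)$.
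\end{itemize}
Let $T>0$ and $v\in L^2(\Xi)$, and suppose that $N(\cdot,t)\not\equiv0$ for a.e.\ $t$. If $f(\cdot,\cdot,T)$ is independent of $x$, then $f_0(\cdot,a)$ is independent of $x$ for a.e.\ $a\in(0,b^*)$.

The condition on $N$ holds whenever $m_0,f_0>0$ a.e.\ and $m\ge0$. Moreover, \eqref{sys} is not locally controllable in any time.
\end{theorem}

For the boundary conditions of \cite{ST}, the obstruction concerns every positive uncontrolled trajectory, and it needs no curvature and no sign condition on $m$.

\begin{theorem}\label{T4}
Assume $(H_1)$--$(H_3)$ and Dirichlet conditions. Suppose that $h'(0^+)h''(0^+)\neq0$ and that $\partial\Omega$ has a relatively open $C^\infty$ piece. Let $(\hat m,\hat f)$ be an uncontrolled solution with a.e.\ positive data $(\hat m_0,\hat f_0)$ and births $\hat N$. If, for some $T>0$ and $v\in L^2(\Xi)$, a solution of \eqref{sys} satisfies $f(T)=\hat f(T)$, then
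\[
N=\hat N\ \text{ in }Q_T\qquad\text{and}\qquad f_0=\hat f_0\ \text{ in }\Omega\times(0,b^*).
\]
\end{theorem}

Acting on males only is the principle of several pest management strategies, and it is the practical motivation given in \cite{ST}. There the target is zero. With a control on the males alone, the conclusion of \cite{ST} concerns the males above a given age, and not the females. The model without diffusion is studied in \cite{TSST}, where controllability under a positivity constraint is left for future work. For a single sex, controllability to nonzero states was investigated by Ainseba and Ani\c{t}a \cite{AA}, by Hegoburu, Magal and Tucsnak \cite{HMT}, and by Maity, Tucsnak and Zuazua \cite{MTZ}. We know of no earlier result on steering both sexes of \eqref{sys} to a nonzero state with one control.

For parabolic systems with fewer controls than equations, local controllability is usually deduced from that of a linearized system; see for instance \cite{LB}. Coron, Guerrero and Rosier \cite{CGR} showed that a nonlinear coupling can restore controllability when the linearization at the equilibrium is not controllable. Theorems \ref{T2} and \ref{T3} exhibit the opposite phenomenon.

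Our method starts from a simple observation. To reach the equilibrium at time $T$, one must have $N=\bar N$ during the whole interval $(T-A,T)$, that is,
\begin{equation}\label{G}
M=G(F),\qquad G(p):=h^{-1}(\bar N/p).
\end{equation}
By $(H_3)$, $G$ is smooth near $\bar F$, with $G(\bar F)=\bar M$ and $G'(\bar F)G''(\bar F)\ne0$. Away from $\omega$, both $M$ and $F$ are superpositions of solutions of the heat equation. So the question is whether a nonlinear function of such a superposition can be another one.

Two ingredients have known antecedents. First, eigenfunction series with coefficients decaying exponentially in the frequency, at a high enough rate, are reachable for the heat equation \cite{FR,FCZ}. Algebras of analytic functions have been used for semilinear reachability by Laurent and Rosier \cite{LaR} and by Ervedoza and Tendani-Soler \cite{ETS}. Second, the eigenfunctions of Coxeter polytopes are trigonometric \cite{Be}. Converse statements, for Dirichlet eigenfunctions of polygons and polytopes, are due to McCartin \cite{Mc} and to Rowlett et al.\ \cite{Ro}, and the last step of Proposition \ref{Pgeo} follows their reflection argument. On closed manifolds, Greilhuber and Speciel \cite{GS} recently detected analyticity and flatness from products of eigenfunctions.

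Section 2 solves an exact tracking problem for an auxiliary male system. Theorem \ref{T1} is proved in Section 3, Theorem \ref{T2} in Section 4, and Theorems \ref{T3} and \ref{T4} in Section 5.

\section{Exact tracking for an auxiliary system}

From now on $\Delta$ also denotes the self-adjoint Neumann or Dirichlet Laplacian on $L^2(\Omega)$. We write $\D^j$ for the domain of $\Delta^j$ with its graph norm, and
\[
\D^\infty=\bigcap_j\D^j,\qquad \HH=\bigcup_{s>0}e^{s\Delta}L^2(\Omega)\subset\D^\infty.
\]
By interior elliptic regularity, multiplication by a function of $C_c^\infty(\Omega)$ is bounded on each $\D^j$. The variable $x$ is often omitted, and $a\wedge t=\min(a,t)$.

\subsection{Representation of the solution}

Define the birth histories
\[
(B_m,B_f)(s)=\begin{cases}\big((1-\gamma)N(s),\ \gamma N(s)\big),&0<s<T,\\[2pt]
\big((m_0/\pi_m)(-s),\ (f_0/\pi_f)(-s)\big),&-A<s<0.\end{cases}
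\]
Solutions are understood in the mild sense, by integration along the characteristics:
\begin{equation}\label{rep}
\begin{aligned}
f(a,t)&=\pi_f(a)e^{(a\wedge t)K_f\Delta}B_f(t-a),\\
m(a,t)&=\pi_m(a)e^{(a\wedge t)K_m\Delta}B_m(t-a)+m^v(a,t).
\end{aligned}
\end{equation}
Here $m^v$ solves the \emph{auxiliary system}, namely the male equation with zero initial datum and no births:
\begin{equation}\label{aux}
m^v(a,t)=\int_0^{a\wedge t}\frac{\pi_m(a)}{\pi_m(a-s)}e^{sK_m\Delta}(\chi_\Xi v)(a-s,t-s)\,ds.
\end{equation}
Thus $M=M^0+M^v$, where $M^v=\int_0^A\lambda m^v\,da$, and
\begin{equation}\label{MF}
M^0(t)=\int_0^A k_m(a)e^{(a\wedge t)K_m\Delta}B_m(t-a)\,da,\qquad
F(t)=\int_0^A k_f(a)e^{(a\wedge t)K_f\Delta}B_f(t-a)\,da.
\end{equation}
System \eqref{sys} reduces to
\begin{equation}\label{ren}
N=h(M^0+M^v)F.
\end{equation}

Put $a_0=\min(b,\ell)$. The functions $M^0(t)$ and $F(t)$ involve $N$ only before time $t-a_0$. Hence \eqref{ren} determines $N$ uniquely on successive intervals of length $a_0$; we call this the \emph{method of steps}. Since $h$ is bounded, $\sup_t\|N(t)\|_{L^2}\le C\|f_0\|_{L^2}$. As usual $m,f\in C([0,T];L^2(Q_A))$, so $M,F,N\in C([0,T];L^2(\Omega))$.

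In the Neumann case, $|h(M)F-\bar N|\le C(|M-\bar M|+|F-\bar F|)$ pointwise. The method of steps then gives
\begin{equation}\label{stab}
\sup_{0\le t\le T}\|N(t)-\bar N\|_{L^2(\Omega)}\le C_T\big(\delta(m_0,f_0)+\|v\|_{L^2(\Xi)}\big).
\end{equation}

\subsection{Regularity of the non-local terms}

\begin{lemma}\label{Loff}
Let $\omega_0$ be open with $\overline{\omega_0}\subset\Omega$.
\begin{itemize}
\item[(1)] If $U\subset\Omega$ is open and at positive distance from $\omega_0$, then $\|\chi_U\Delta^je^{s\Delta}\chi_{\omega_0}\|_{L^2\to L^2}\le C^{j+1}(j!)^2$ for all $s>0$ and $j\ge0$.
\item[(2)] If $\eta\in C_c^\infty(\Omega)$ equals $1$ near $\overline{\omega_0}$, then $\sup_{s>0}\|(1-\eta)e^{s\Delta}\chi_{\omega_0}\|_{L^2\to\D^j}<\infty$ for every $j$.
\end{itemize}
\end{lemma}

\begin{proof}
We use the wave equation method of \cite{CGT}. With $p_s(r)=(4\pi s)^{-1/2}e^{-r^2/4s}$,
\[
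\Delta^je^{s\Delta}=\int_\R\partial_s^jp_s(r)\cos(r\sqrt{-\Delta})\,dr.
\]
By finite speed of propagation, only $|r|\ge r_0:=\operatorname{dist}(U,\omega_0)$ contributes to (1). Cauchy's estimate on the circle $|z-s|=s/2$ gives $|\partial_s^jp_s(r)|\le j!\,(2/s)^j(2\pi s)^{-1/2}e^{-r^2/6s}$. The norm in (1) is therefore at most
\[
Cj!\,(2/s)^je^{-r_0^2/12s}\le C(j!)^2(24/r_0^2)^j.
\]
For (2), let $z=e^{s\Delta}\chi_{\omega_0}w$. Then $z\in\D^\infty$ and $\eta z\in C_c^\infty(\Omega)$, so $(1-\eta)z\in\D^\infty$. Moreover $\Delta^j((1-\eta)z)=(1-\eta)\Delta^jz-[\Delta^j,\eta]z$. The first term is bounded by (1). The second is supported in $\supp\nabla\eta$, so it is bounded by (1) and interior elliptic estimates.
\end{proof}

\begin{lemma}\label{Lreg}
Let $0<t\le T$, and let $\eta\in C_c^\infty(\Omega)$ equal $1$ near $\overline\omega$. Then $F(t),M^0(t)\in\HH$ and, for every $j$,
\[
\|(1-\eta)M(t)\|_{\D^j}\le C_{j,t}\big(\|m_0\|_{L^2}+\|f_0\|_{L^2}+\|v\|_{L^2}\big).
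\]
Moreover $F(t)$ is real analytic in $\Omega$, and $M(t)$ is real analytic in $\Omega\setminus\overline\omega$.
\end{lemma}

\begin{proof}
In \eqref{MF} we have $a\wedge t\ge a_0\wedge t>0$ on the supports of the kernels. This gives $F(t),M^0(t)\in\HH$, with bounds. By \eqref{aux}, $M^v(t)=\int_0^te^{sK_m\Delta}w(s)\,ds$, where $w(s)$ vanishes outside $\omega$ and $\int_0^t\|w(s)\|_{L^2}ds\le C\|v\|_{L^2}$. The estimate follows from Lemma \ref{Loff}(2).

If $\|\Delta^ju\|_{L^2(U)}\le C^{j+1}(2j)!$ for all $j$, then the series
\begin{equation}\label{lift}
\tilde u(x,r)=\sum_{j\ge0}\frac{r^{2j}}{(2j)!}(-\Delta)^ju(x)
\end{equation}
converges for small $|r|$ and is harmonic in $(x,r)$. Hence $u$ is analytic in $U$. This applies to $u\in\HH$ with $U=\Omega$. By Lemma \ref{Loff}(1), it also applies to $M^v(t)$ away from $\overline\omega$.
\end{proof}

\subsection{The tracking result}

In this subsection the conditions are of Neumann type, $(H_4)$ holds, and $\Omega$ is of class $C^\infty$ or a Coxeter polytope. We use two known facts.

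First, let $\Omega$ be a Coxeter polytope. The reflections in its faces generate a discrete group $W$ with fundamental domain $\overline\Omega$. The translations in $W$ form a lattice $\Lambda$ of rank $n$, which is a normal subgroup of finite index \cite{Cox}, \cite[Chapter 6]{Da}. Even extension identifies the Neumann Laplacian of $\Omega$ with the Laplacian of the torus $\R^n/\Lambda$ acting on $W$-invariant functions \cite{Be}.

Second, for every nonempty open $\omega_0\subset\Omega$ there is $C$ with the following property.
\begin{itemize}
\item[(NC)] For $0<\tau\le1$, the equation $z'-K_m\Delta z=\chi_{\omega_0}w$ can be steered from any $z_0\in L^2(\Omega)$ to zero in time $\tau$, with $\|w\|_{L^2}\le e^{C/\tau}\|z_0\|_{L^2}$.
\end{itemize}
For smooth domains this is in \cite{FGGP}. For a torus it is in \cite{LR,Mi}. The case of a Coxeter polytope follows by averaging the control on the torus over $W/\Lambda$.

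For $R>0$ we define a Banach space $X_R$ of real functions on $\Omega$.
\begin{itemize}
\item If $\Omega$ is a Coxeter polytope, $X_R$ consists of the $W$-invariant functions $u=\sum_\xi c_\xi e^{i\xi\cdot x}$ on the torus with $\|u\|_{X_R}=\sum|c_\xi|e^{R|\xi|}<\infty$. In this case \emph{$X_R$ is a Banach algebra}. Averaging over $W/\Lambda$ gives $u=\sum c_\xi\varphi_\xi$, where $\varphi_\xi$ is $W$-invariant, $-\Delta\varphi_\xi=|\xi|^2\varphi_\xi$ and $|\varphi_\xi|\le1$.
\item Otherwise, let $(\varphi_i)$ be an orthonormal eigenbasis, $-\Delta\varphi_i=\zeta_i\varphi_i$. Then $X_R$ consists of the sums $u=\sum c_i\varphi_i$ with $\|u\|_{X_R}=\sum|c_i|e^{R\sqrt{\zeta_i}}<\infty$.
\end{itemize}
In both cases $s\mapsto e^{s\Delta}$ is smooth from $(0,\infty)$ to $\mathcal L(L^2(\Omega),X_R)$, by the Cauchy--Schwarz inequality and Weyl's law.

The next lemma is a version, smooth in time, of the reachability result of \cite{FR,FCZ}.

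\begin{lemma}\label{Lreach}
For $0<\varepsilon<1$ there are $R>0$ and a bounded linear map $u\mapsto(Y_u,V_u)$ from $X_R$ to $C^q(\R;L^\infty(\Omega))^2$ such that $V_u$ vanishes outside $\omega$ and
\[
Y_u'-K_m\Delta Y_u=V_u,\qquad Y_u(0)=u,\qquad Y_u(r)=V_u(r)=0\ \text{ for }|r|\ge\varepsilon.
\]
\end{lemma}

\begin{proof}
Fix a ball $\omega_0$ with $\overline{\omega_0}\subset\omega$. Choose $\eta_0,\eta\in C_c^\infty(\omega)$ with $\eta_0=1$ near $\overline{\omega_0}$ and $\eta=1$ near $\supp\eta_0$. Let $-\Delta\varphi=\zeta\varphi$ with $\|\varphi\|_{L^2}\le1$, and put $\tau=\varepsilon/(1+\sqrt\zeta)$.

On $[-\tau,0]$, let $z(r)$ be $e^{-K_m\zeta r}\varphi$ minus the solution given by (NC) that starts from $e^{K_m\zeta\tau}\varphi$ at $r=-\tau$. On $[0,\tau]$, let $z$ be the solution given by (NC) that starts from $\varphi$. Set $z=0$ elsewhere. Then $z(0)=\varphi$ and $z'-K_m\Delta z=\chi_{\omega_0}w$ on $\R$, with
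\[
\|w\|_{L^2}\le2e^{C/\tau+K_m\zeta\tau}\le e^{C_\varepsilon(1+\sqrt\zeta)}.
\]
Fix $\vartheta\in C_c^\infty(-\varepsilon,\varepsilon)$ with $\vartheta(0)=1$, and set
\[
Y=(1-\eta)z+\vartheta(r)\eta\varphi,\qquad V=Y'-K_m\Delta Y.
\]
Then $Y(0)=\varphi$, and $V$ vanishes outside $\supp\eta$. Since $z$ solves the homogeneous equation outside $\overline{\omega_0}$,
\[
\partial_r^i\big((1-\eta)z\big)=(1-\eta)(K_m\Delta)^i\big((1-\eta_0)z\big).
\]
Duhamel's formula and Lemma \ref{Loff}(2) now bound $Y$ and $V$ in every $C^i(\R;\D^j)$ by $C_{i,j}e^{R\sqrt\zeta}$, with $R=C_\varepsilon+1$. Also $\D^j\subset L^\infty(\Omega)$ for large $j$. We conclude by summing over the expansion of $u\in X_R$ and taking real parts.
\end{proof}

We can now prescribe $M^v$ exactly, while leaving no trace in the male population afterwards.

\begin{proposition}\label{Ptrack}
For every small $\varepsilon>0$ there are $R,C>0$ with the following property. Let $p\in\{2,\infty\}$, and let $g\in W^{q,p}(\R;X_R)$ have compact support in $(\varepsilon,T-\varepsilon)$. Then there is a control $v$ such that
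\[
M^v=g\ \text{ on }[0,T],\qquad m^v(\cdot,T)=0,\qquad
\|v\|_{L^p(\Xi)}+\|m^v/\pi_m\|_{L^p(Q)}\le C\|g\|_{W^{q,p}(\R;X_R)}.
\]
\end{proposition}

\begin{proof}
\textbf{Step 1: A local inverse of the kernel.}
On $(-\infty,\ell+\varepsilon]$ we can write $k_m^{(q)}=c\,\delta_\ell*(\delta_0-\sigma)$. Here $\delta_\ell,\delta_0$ are Dirac masses, $c\ne0$, and $\sigma$ is a measure carried by $(0,\varepsilon]$. Take $\varepsilon$ so small that $\sigma$ has total variation at most $1/2$ and $[\ell-2\varepsilon,\ell+\varepsilon]\subset(a_1,a_2)$. Let $\rho$ be the restriction to $[0,\varepsilon]$ of $c^{-1}\sum_{j\ge0}\sigma^{*j}$. Then
\begin{equation}\label{inv}
\rho*k_m^{(q)}=\delta_\ell\quad\text{on }(-\infty,\ell+\varepsilon].
\end{equation}

\textbf{Step 2: Steering each cohort.}
Take $R$ from Lemma \ref{Lreach}. For $(a,t)\in\R^2$ put
\[
Z(a,t)=Y_{g(t-a+\ell)}(a-\ell),\qquad S(a,t)=V_{g(t-a+\ell)}(a-\ell).
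\]
The argument of $g$ is constant along the characteristics. Therefore
\begin{equation}\label{ZS}
Z(a,t)=\int_0^\infty e^{sK_m\Delta}S(a-s,t-s)\,ds,\qquad Z(\ell,t)=g(t).
\end{equation}
Both functions vanish unless $|a-\ell|<\varepsilon$ and $t$ is within $\varepsilon$ of $\supp g$. By Leibniz' rule, their derivatives in $a$ up to order $q$ are bounded in $L^p(\Omega\times\R^2)$ by $C\|g\|_{W^{q,p}}$.

\textbf{Step 3: The control.}
Set
\[
(y,w)(a,t)=(-\partial_a)^q\int_{[0,\varepsilon]}(Z,S)(a+r,t)\,d\rho(r),\qquad v=\pi_mw.
\]
In the variables $(a,t)$, the pair $(y,w)$ has compact support in $(a_1,a_2)\times(0,T)$, and $w$ vanishes outside $\omega$. The first identity in \eqref{ZS} is preserved by translation and differentiation in $a$, so it holds for $(y,w)$. Comparing with \eqref{aux}, we get $m^v=\pi_my$. This proves the estimate and $m^v(\cdot,T)=0$. Finally, by integration by parts and \eqref{inv},
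\[
M^v(t)=\int k_m(a)y(a,t)\,da=\int Z(a,t)\,d\big(\rho*k_m^{(q)}\big)(a)=Z(\ell,t)=g(t).\qedhere
\]
\end{proof}

The proposition costs $q$ derivatives in time. The renewal structure supplies them.

\begin{lemma}\label{Ltime}
Let $0<\tau<T$, $R>0$ and $p\in\{2,\infty\}$. The linear maps $B_m\mapsto M^0$ and $B_f\mapsto F$ in \eqref{MF} are bounded from $L^p(\tau-A,T;L^2(\Omega))$ to $W^{q,p}(\tau,T;X_R)$.
\end{lemma}

\begin{proof}
Choose $U\in C^\infty(\R;\mathcal L(L^2,X_R))$ with $U(r)=e^{rK_f\Delta}$ for $r\ge\tau\wedge b$. For $t>\tau$,
\[
F(t)=\int k_f(t-s)\,U\big(t-\max(s,0)\big)B_f(s)\,ds.
\]
By Leibniz' rule and Fubini's theorem, for $j\le q$ we have, in the sense of distributions,
\[
F^{(j)}(t)=\sum_{i=0}^j\binom ji\int U^{(j-i)}(a\wedge t)B_f(t-a)\,dk_f^{(i)}(a).
\]
Each $k_f^{(i)}$ is a finite measure supported in $[b,A]$, so Minkowski's inequality gives the bound. The proof for $M^0$ is the same.
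\end{proof}

\section{Proof of Theorem \ref{T1}}

The implication (i)$\Rightarrow$(ii) is clear.

\subsection{Proof that (iii) implies (i)}\label{Ssuff}

Let $T>A$ and $\tau=(T-A)/3$, so that $[2\tau,T-\tau]$ has length $A$. Choose $\theta\in C_c^\infty(\tau,T-\tau/2)$ with $0\le\theta\le1$ and $\theta=1$ on $[2\tau,T-\tau]$. Fix $\varepsilon<\tau/2$ and $R$ as in Proposition \ref{Ptrack}. Write $\delta=\delta(m_0,f_0)$.

\textbf{Step 1: The births.}
Define $N$ by
\begin{equation}\label{loop}
N=h\big((1-\theta)M^0+\theta\,G(F)\big)F,
\end{equation}
where $M^0$ and $F$ are computed from $N$ by \eqref{MF}. Uniformly in $t$, the right-hand side is a Lipschitz function of $(M^0,F)$ near $(\bar M,\bar F)$, and it equals $\bar N$ at that point. The Neumann heat semigroup preserves constants and is a contraction of $L^\infty(\Omega)$. So, for small $\delta$, the method of steps solves \eqref{loop} on $(0,T)$ and gives
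\begin{equation}\label{Nd}
\|N-\bar N\|_{L^\infty(Q_T)}\le C\delta.
\end{equation}
By \eqref{G}, $N=\bar N$ on $[2\tau,T-\tau]$. This interval has length $A$, so the following steps give $M^0=\bar M$, $F=\bar F$ and $N=\bar N$. Thus $N=\bar N$ on $[2\tau,T]$.

\textbf{Step 2: The control.}
By \eqref{Nd} and Lemma \ref{Ltime}, $M^0-\bar M$ and $F-\bar F$ have norm $O(\delta)$ in $W^{q,\infty}(\tau,T;X_R)$. This space is a Banach algebra because $\Omega$ is a Coxeter polytope. The Taylor series of $G$ at $\bar F$ converges to $G$ near $\bar F$ because $h$ is analytic near $\bar M$. Hence, for small $\delta$, $G(F)-\bar M$ belongs to the same space and has norm $O(\delta)$.

Apply Proposition \ref{Ptrack} with $p=\infty$ to
\[
g=\theta\,\big(G(F)-M^0\big).
\]
For the resulting control $v$, equation \eqref{loop} is exactly \eqref{ren}. So $N$ is the birth density of the solution of \eqref{sys}. Since $N=\bar N$ on $(T-A,T)$ and $m^v(\cdot,T)=0$, formula \eqref{rep} gives $(m,f)(T)=(\bar m,\bar f)$. Estimate \eqref{pos} follows from \eqref{rep}, \eqref{Nd} and Proposition \ref{Ptrack}.\qed

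\subsection{Proof that (ii) implies (iii)}

Now $\Omega$ is any bounded connected Lipschitz domain. Let $\E$ be the space of finite real linear combinations of Neumann eigenfunctions. Its elements are bounded, and analytic in $\Omega$. The implication follows from the next two propositions.

\begin{proposition}\label{Pprod}
If \eqref{sys} is locally controllable in some time $T<A+b$, then $h$ is analytic near $\bar M$, and $\varphi^2\in\D^\infty$ for every $\varphi\in\E$.
\end{proposition}

\begin{proof}
We know that $T\ge A$. Fix $t_0\in(T-A,b)$ and $\varphi\in\E$. Choose $\psi\in\E$ with $(\int k_f)\,e^{t_0K_f\Delta}\psi=\varphi$. For small $|s|$, the data
\[
m_0=\bar m,\qquad f_0=\bar f+s\,\pi_f(a)\psi(x)
\]
can be steered to the equilibrium by a control of norm at most $1$.

Since $t_0<b$, \eqref{MF} gives $F(t_0)=\bar F+s\varphi$, whatever the control. By \eqref{rep} and the injectivity of the heat semigroup, $f(T)=\bar f$ forces $N=\bar N$ on $[T-A,T]$. Hence
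\[
M(t_0)=u_s:=G(\bar F+s\varphi).
\]

\textbf{Analyticity.}
Subtracting a constant from a nonconstant eigenfunction, we find $\varphi\in\E$ and $x_0\in\Omega\setminus\overline\omega$ with $\varphi(x_0)=0$ and $\nabla\varphi(x_0)\ne0$. By Lemma \ref{Lreg}, $u_s$ is analytic near $x_0$. Take $s\neq0$ and use $\varphi$ as an analytic coordinate. It follows that $G$ is analytic near $\bar F$, so $h=\bar N/G^{-1}$ is analytic near $\bar M$.

\textbf{Squares.}
Let $\varphi\in\E$ be arbitrary and $j\ge3$. By Lemma \ref{Lreg}, $(1-\eta)u_s$ is bounded in $\D^j$ uniformly for small $s$. So is $\eta u_s$, because $\varphi$ is smooth in $\Omega$. Thus $\|u_s\|_{\D^j}\le C_j$. On the other hand, Taylor's formula gives
\[
u_s=\sum_{i<j}c_is^i\varphi^i+O(|s|^j)\ \text{ in }L^\infty(\Omega),\qquad c_2=G''(\bar F)/2\neq0.
\]
Let $\Pi_L$ be the spectral projection of $-\Delta$ on $[L,\infty)$. For large $L$ and all $|s|\le1/L$, we obtain
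\[
\Big\|\sum_{i<j}c_is^i\,\Pi_L(\varphi^i)\Big\|_{L^2}\le C_jL^{-j}.
\]
The sum is a polynomial of degree less than $j$ in the variable $Ls\in[-1,1]$. Its coefficients are bounded by a constant, depending only on $j$, times its supremum. Therefore $\|\Pi_L(\varphi^2)\|_{L^2}\le C_j'L^{2-j}$. As $j$ is arbitrary, $\varphi^2\in\D^\infty$.
\end{proof}

Let $\Gamma$ be a relatively open $C^\infty$ piece of $\partial\Omega$. By elliptic regularity, every $u\in\D^\infty$ is smooth up to $\Gamma$, and every $\Delta^ju$ satisfies the boundary condition there. Let $\II(X,X')=D_X\nu\cdot X'$ be the second fundamental form. If $\partial_\nu u=0$ on $\Gamma$, differentiating $\nu\cdot\nabla u=0$ along the tangent vector $\nabla u$ gives the classical identity
\begin{equation}\label{II}
\partial_\nu|\nabla u|^2=-2\,\II(\nabla u,\nabla u)\quad\text{on }\Gamma.
\end{equation}

\begin{proposition}\label{Pgeo}
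If $\varphi^2\in\D^\infty$ for every $\varphi\in\E$, then $\Omega$ is a Coxeter polytope.
\end{proposition}

\begin{proof}
There is nothing to prove if $n=1$, so let $n\ge2$.

\textbf{Step 1: The eigenfunctions are entire.}
Let $\varphi\in\E$ satisfy $-\Delta\varphi=\zeta\varphi$, and put $P_k=\sum_{i_1,\dots,i_k}(\partial_{i_1}\cdots\partial_{i_k}\varphi)^2$. In $\Omega$,
\[
\Delta P_k=2P_{k+1}-2\zeta P_k.
\]
Since $P_0\in\D^\infty$, induction gives $P_k\in\D^\infty$ for all $k$. In particular $\int_\Omega\Delta P_k=0$, so $\int_\Omega P_k=\zeta^k\int_\Omega\varphi^2$. On a fixed ball in $\Omega$, Sobolev's inequality yields $|\partial^\alpha\varphi|\le C(1+\zeta)^{|\alpha|/2}$ for all $\alpha$. The Taylor series of $\varphi$ therefore converges on all of $\R^n$. As $\Omega$ is connected, $\varphi$ is the restriction of an entire function, which we still denote by $\varphi$.

\textbf{Step 2: The boundary is smooth on a dense subset.}
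The eigenfunction expansion of a function of $C_c^\infty(\Omega)$ converges in every $\D^j$, hence in $C^1_{loc}(\Omega)$. So $\E$ separates the points of $\Omega$, and it contains $n$ functions whose Jacobian determinant $J$ is not identically zero. By Green's formula, their gradients are orthogonal to $\nu$ a.e.\ on $\partial\Omega$. Thus the entire function $J$ vanishes a.e.\ on $\partial\Omega$, and by continuity on all of $\partial\Omega$.

Let $O\subset\partial\Omega$ be nonempty and relatively open. The function $J$ vanishes to infinite order nowhere. Hence some partial derivative $J_1$ of $J$, possibly $J$ itself, vanishes on $O$ while $\nabla J_1(x)\ne0$ at some $x\in O$. Near $x$, the Lipschitz hypersurface $\partial\Omega$ is contained in the smooth hypersurface $\{J_1=0\}$. By invariance of domain they coincide near $x$. So the set $\Gamma$ of points near which $\partial\Omega$ is $C^\infty$ is dense in $\partial\Omega$.

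\textbf{Step 3: $\Gamma$ is flat.}
By polarization, the product of any two elements of $\E$ lies in $\D^\infty$. So $|\nabla\varphi|^2=\frac12\Delta(\varphi^2)-\varphi\Delta\varphi\in\D^\infty$ for $\varphi\in\E$. By \eqref{II} and polarization,
\[
\II(\nabla\psi,\nabla\varphi)=0\ \text{ on }\Gamma\qquad\text{for all }\varphi,\psi\in\E.
\]
The space $\E$ is dense in $H^1(\Omega)$, so its traces are dense in $L^2(\partial\Omega)$. Suppose that a smooth tangent field $X$ on $\Gamma$ satisfies $X\cdot\nabla\varphi=0$ for all $\varphi\in\E$. Integration by parts and density give $\operatorname{div}_\Gamma(wX)=0$ for all $w\in C_c^\infty(\Gamma)$, whence $X=0$.

Apply this first to the field dual to $\II(\nabla\psi,\cdot)$. We get $\II(\nabla\psi,X')=0$ for every tangent field $X'$ and all $\psi\in\E$. Then apply it to the field dual to $\II(X',\cdot)$. We obtain $\II=0$.

\textbf{Step 4: The reflection group.}
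By Step 3, each point of $\Gamma$ has a neighborhood in $\partial\Omega$ that is an open piece of a hyperplane. Let $\mathcal P$ be the set of these hyperplanes, and let $W$ be the group generated by the reflections $\sigma_P$, $P\in\mathcal P$. If $\varphi$ is an eigenfunction, then $\varphi-\varphi\circ\sigma_P$ is an entire solution of the Helmholtz equation with zero Cauchy data on an open piece of $P$. It vanishes, so every element of $\E$ is $W$-invariant.

Let $w\in W$. Since $\E$ separates the points of $\Omega$, $w$ fixes each point of the open set $\Omega\cap w^{-1}(\Omega)$. Hence
\begin{equation}\label{disj}
w(\Omega)\cap\Omega=\emptyset\qquad\text{for all }w\in W\setminus\{\mathrm{id}\}.
\end{equation}
The sets $\sigma_P(\Omega)$ are thus pairwise disjoint. They have equal volume and lie in a fixed bounded set, so $\mathcal P$ is finite. By Step 2, $\partial\Omega\subset\bigcup\mathcal P$. By \eqref{disj}, no mirror of a reflection of $W$ meets $\Omega$. So $\Omega$ is a connected component of $\R^n\setminus\bigcup\mathcal P$, hence a convex polytope.

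Finally, suppose that a dihedral angle is not of the form $\pi/k$. The group generated by the reflections in the two faces then has a mirror passing strictly inside that angle. This mirror meets $\Omega$, a contradiction.
\end{proof}

The proof of Theorem \ref{T1} is complete.

\section{Proof of Theorem \ref{T2}}

Keep $\tau$, $\theta$, $\varepsilon$ and $R$ as in Section \ref{Ssuff}. There, condition (iii) served only to show that $G(F)$ takes values in $X_R$, with the required estimate. This is automatic when $G$ is replaced by an affine function.

\textbf{Proof of (1).}
Let $G_0(p)=-h(\bar M)p/(h'(\bar M)\bar F)$. By the method of steps, solve
\[
N=h(\bar M)F+h'(\bar M)\bar F\,\big((1-\theta)M^0+\theta\,G_0(F)\big).
\]
Then $N=0$ on $[2\tau,T-\tau]$, and hence on $[2\tau,T]$. The functions $\pi_m$ and $\pi_f$ are bounded below on $[0,A-\tau]$ when $\tau<A$, so in all cases $B_m,B_f\in L^2(\tau-A,T;L^2(\Omega))$. By Lemma \ref{Ltime}, $g=\theta(G_0(F)-M^0)$ belongs to $W^{q,2}(\R;X_R)$. The control given by Proposition \ref{Ptrack} with $p=2$ makes $N$ the birth density of the linearized system, and \eqref{rep} gives $m(T)=f(T)=0$.

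\textbf{Proof of (2).}
In \eqref{loop}, replace $G$ by its tangent $G_1(p)=\bar M+G'(\bar F)(p-\bar F)$. Estimate \eqref{Nd} still holds. Lemma \ref{Ltime} and Proposition \ref{Ptrack}, applied to $g=\theta(G_1(F)-M^0)$, give a control that realizes this $N$, with \eqref{pos} and $m^v(\cdot,T)=0$.

On $[2\tau,T-\tau]$ we have $G_1(F)=G(F)+O(\delta^2)$, so $N=\bar N+O(\delta^2)$ in $L^\infty$. The method of steps extends this bound to $[2\tau,T]$. By \eqref{rep}, $\delta(m(T),f(T))\le C\delta^2$.\qed

\section{Proof of Theorems \ref{T3} and \ref{T4}}

\subsection{Backward propagation and boundary expansions}

The first lemma carries information from time $T$ back to time $0$. It rests on Titchmarsh's convolution theorem \cite{Ti}: if $k,y\in L^1(\R)$ are nonzero and compactly supported, then $k*y\ne0$ and $\max\supp(k*y)=\max\supp k+\max\supp y$.

\begin{lemma}\label{Lback}
Let $f$ and $F$ be given by \eqref{rep} and \eqref{MF}, for arbitrary $f_0\in L^2(Q_A)$ and $N\in L^2(Q_T)$. Suppose that $f(T)=0$ and that, for a.e.\ $t\in(0,T)$, $N(t)=0$ implies $F(t)=0$. Then $N=0$ in $Q_T$ and $f_0=0$ in $\Omega\times(0,b^*)$.
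\end{lemma}

\begin{proof}
Let $t_1\in[0,T]$ be the smallest time such that $N=0$ a.e.\ on $(t_1,T)$. Let $\varphi$ be an eigenfunction, $-\Delta\varphi=\zeta\varphi$. Put $y(s)=e^{K_f\zeta\max(s,0)}(B_f(s),\varphi)$ for $-A<s<T$, and $y(s)=0$ for $s\ge T$. For $0<t\le T$,
\[
(f(a,t),\varphi)=\pi_f(a)e^{-K_f\zeta t}y(t-a),\qquad (F(t),\varphi)=e^{-K_f\zeta t}(k_f*y)(t).
\]
Since $f(T)=0$, $y$ vanishes on $(T-A,\infty)$, so $k_f*y=0$ on $(T,\infty)$. By hypothesis $k_f*y=0$ on $(t_1,T)$ as well.

For $\varepsilon>0$, let $y_\varepsilon=y\,\chi_{(t_1-b^*+\varepsilon,\infty)}$. This function is integrable and compactly supported, and $k_f*y_\varepsilon=k_f*y=0$ on $(t_1+\varepsilon,\infty)$. If $y_\varepsilon\neq0$, Titchmarsh's theorem gives $\max\supp(k_f*y_\varepsilon)>t_1+\varepsilon$, which is impossible. As $\varepsilon$ and $\varphi$ are arbitrary, $B_f=0$ on $(t_1-b^*,T)$. Minimality forces $t_1=0$, and both conclusions follow.
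\end{proof}

Let $\Gamma$ be a small connected relatively open $C^\infty$ piece of $\partial\Omega$. Let $d$ be the distance to the boundary, and let $\kappa$ be the trace of $\II$, with $\kappa=0$ if $n=1$. A function $u$ that is smooth up to $\Gamma$ has a Taylor expansion $\sum_ku_kd^k$ along the normals, with $u_k\in C^\infty(\Gamma)$. We call $u$ \emph{compatible} if it agrees near $\Gamma$ with an element of $\D^\infty$. By Lemma \ref{Lreg}, $M(t)$ and $F(t)$ are compatible for every $t>0$ and every control.

\begin{lemma}\label{Ltaylor}
Let $u$ be compatible, with $u_i\equiv0$ on $\Gamma$ for all $i<k$.
\begin{itemize}
\item[(1)] Under Neumann conditions, $u_k=0$ if $k$ is odd, and $u_{k+1}=\frac{k\kappa}{2(k+1)}u_k$ if $k$ is even.
\item[(2)] Under Dirichlet conditions, $u_k=0$ if $k$ is even, and $u_{k+1}=\frac\kappa2u_k$ if $k$ is odd.
\end{itemize}
Moreover, if $u\in\HH$ and all its Taylor coefficients vanish on $\Gamma$, then $u=0$ in $\Omega$.
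\end{lemma}

\begin{proof}
In normal coordinates, $\Delta=\partial_d^2-(\kappa+O(d))\partial_d+\Delta_d$, where $\Delta_d$ contains only tangential derivatives. For $k\ge2$, and for coefficients $\alpha,\alpha'\in C^\infty(\Gamma)$ and a smooth remainder,
\[
\Delta\Big(\alpha\frac{d^k}{k!}+\alpha'\frac{d^{k+1}}{(k+1)!}+O(d^{k+2})\Big)
=\alpha\frac{d^{k-2}}{(k-2)!}+(\alpha'-\kappa\alpha)\frac{d^{k-1}}{(k-1)!}+O(d^k).
\]
We iterate this, starting from $\alpha=k!\,u_k$ and $\alpha'=(k+1)!\,u_{k+1}$.

If $k=2j$, then $\Delta^ju=\alpha+(\alpha'-j\kappa\alpha)d+O(d^2)$. The Dirichlet condition gives $\alpha=0$, and the Neumann condition gives $\alpha'=j\kappa\alpha$.

If $k=2j+1$, then $\Delta^ju=\alpha d+(\alpha'-j\kappa\alpha)d^2/2+O(d^3)$, and $\Delta^{j+1}u=\alpha'-(j+1)\kappa\alpha$ on $\Gamma$. The Neumann condition gives $\alpha=0$, and the Dirichlet condition gives $\alpha'=(j+1)\kappa\alpha$. This proves (1) and (2).

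If $u\in\HH$, the series \eqref{lift} converges in every $\D^j$ for all $r$, and $\tilde u$ is harmonic in $\Omega\times\R$. If all the $u_k$ vanish, $\tilde u$ has zero Cauchy data on $\Gamma\times\R$. Its extension by zero across $\Gamma\times\R$ is then harmonic, so $\tilde u=0$.
\end{proof}

\subsection{Proof of Theorem \ref{T3}}

Fix $t>0$ such that $N(t)$ is a constant $c\neq0$. We claim that $F(t)$ is constant. Omitting $t$, we have $M>0$ and
\[
F=\Phi(M),\qquad\text{where }\Phi=c/h\text{ and }\Phi''\ne0\text{ on }(0,\infty).
\]

\textbf{Step 1: The claim in case (a).}
Choose $\Gamma$ on which $\II$ is definite, so that $\kappa$ does not vanish. (In a bounded smooth domain, a neighborhood of a boundary point farthest from the origin will do.) By continuity $h(M)F=c$ on $\Gamma$, so $M>0$ there too. Take the normal derivative of
\[
\Delta F=\Phi'(M)\Delta M+\Phi''(M)|\nabla M|^2.
\]
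Compatibility and \eqref{II} give $\Phi''(M)\,\II(\nabla M,\nabla M)=0$. So $\nabla M=0$ on $\Gamma$, and $M$ equals a constant $p_0>0$ there. The functions
\[
u=M-p_0,\qquad z=F-\Phi(p_0)-\Phi'(p_0)u=\tfrac12\Phi''(p_0)u^2+O(u^3)
\]
are both compatible.

Suppose that some $u_k$ is not identically zero, and take the least such $k$. By Lemma \ref{Ltaylor}(1), $k$ is even, so $k\ge2$ and $u^3=O(d^{2k+2})$. Hence the expansion of $z$ starts at order $2k$, with
\[
z_{2k}=\tfrac12\Phi''(p_0)u_k^2,\qquad z_{2k+1}=\Phi''(p_0)u_ku_{k+1}=\frac{k\kappa}{k+1}z_{2k}.
\]
But Lemma \ref{Ltaylor}(1), applied to $z$, gives $z_{2k+1}=\frac{k\kappa}{2k+1}z_{2k}$. Since $\kappa\ne0$, we get $z_{2k}\equiv0$ and so $u_k\equiv0$, a contradiction.

Thus $u$ vanishes to infinite order on $\Gamma$, and so does $F-\Phi(p_0)\in\HH$. By Lemma \ref{Ltaylor}, $F$ is constant.

\textbf{Step 2: The claim in case (b).}
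If the analytic function $F$ is not constant, then $\nabla F(x_0)\neq0$ at some $x_0\in\Omega\setminus\overline\omega$. Hence $\nabla M(x_0)\ne0$. Both functions are analytic near $x_0$ by Lemma \ref{Lreg}. So $\Phi$, and therefore $h$, is analytic near $M(x_0)>0$. This contradicts (b).

\textbf{Step 3: Back to the initial time.}
Let $\Pi$ be the operator that subtracts the mean over $\Omega$. It commutes with the heat semigroup, so $\Pi f$ and $\Pi F$ are given by \eqref{rep} and \eqref{MF} with the data $\Pi f_0$ and $\Pi N$. By the claim and the assumption on $N$, for a.e.\ $t$, $\Pi N(t)=0$ implies $\Pi F(t)=0$. As $\Pi f(T)=0$, Lemma \ref{Lback} gives $\Pi f_0=0$ in $\Omega\times(0,b^*)$.

\textbf{Step 4: The last two assertions.}
Suppose that $m_0,f_0>0$ a.e.\ and $m\ge0$. The method of steps gives $N\geq0$ and $f\ge0$. Fix a ball $U\subset\Omega\setminus\overline\omega$. Along almost every characteristic, $m/\pi_m$ and $f/\pi_f$ are nonnegative solutions of a homogeneous heat equation in $U$. By the strong maximum principle, they stay positive in $U$ if they start positive there. The method of steps then gives $N>0$ a.e.\ in $U\times(0,T)$.

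Finally, let $T>0$ be arbitrary. By \eqref{stab}, the condition on $N$ holds whenever $\delta(m_0,f_0)$ and $\|v\|_{L^2}$ are small. Take a nonconstant $\varphi\in\E$ and a small $s\ne0$. By Step 3, no small control steers $(\bar m,(1+s\varphi)\bar f)$ to the equilibrium in time $T$.\qed

\subsection{Proof of Theorem \ref{T4}}

By Lemma \ref{Lback}, applied to $f-\hat f$, it suffices to show that $N(t)=\hat N(t)$ implies $F(t)=\hat F(t)$ for $t>0$. Fix such a $t$, and write $h_1=h'(0^+)$ and $h_2=h''(0^+)$.

The uncontrolled solution is positive, by the method of steps. By \eqref{MF}, each of $\hat M$ and $\hat F$ has the form $e^{s\Delta}\psi$ with $s>0$, $\psi\ge0$ and $\psi\neq0$. They are positive in $\Omega$, and Hopf's lemma gives $\hat M_1,\hat F_1>0$ on $\Gamma$. Since $h(M)F=\hat N>0$, we have $M>0$ in $\Omega$ near $\Gamma$. So $h(M)$ is smooth up to $\Gamma$.

\textbf{Step 1: The first coefficients.}
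By Lemma \ref{Ltaylor}(2), $M=M_1d\,(1+\kappa d/2)+O(d^3)$, and likewise for $F$. Hence
\[
h(M)F=h_1M_1F_1\,d^2+\big(h_1\kappa M_1F_1+\tfrac12h_2M_1^2F_1\big)d^3+O(d^4).
\]
The same holds with hats. Since $h_1h_2\ne0$, we get $M_1F_1=\hat M_1\hat F_1>0$ and $M_1^2F_1=\hat M_1^2\hat F_1$. So $M_1=\hat M_1$ and $F_1=\hat F_1$.

\textbf{Step 2: All coefficients.}
The functions $u=M-\hat M$ and $w=F-\hat F$ are compatible. Suppose that they do not both vanish to infinite order on $\Gamma$, and let $k$ be the least index with $(u_k,w_k)\not\equiv(0,0)$. By Step 1 and Lemma \ref{Ltaylor}(2), $k$ is odd, $k\ge3$, and
\[
(u,w)=(u_k,w_k)\,d^k(1+\kappa d/2)+O(d^{k+2}).
\]
Also $h(M)-h(\hat M)=u\,\big(h_1+h_2M_1d+O(d^2)\big)$. We insert these expansions in the identity
\[
h(M)\,w+\big(h(M)-h(\hat M)\big)\hat F=0.
\]
The coefficients of $d^{k+1}$ and $d^{k+2}$ give
\[
h_1(M_1w_k+F_1u_k)=0,\qquad h_1\kappa(M_1w_k+F_1u_k)+h_2M_1\big(\tfrac12M_1w_k+F_1u_k\big)=0.
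\]
Since $h_1h_2\ne0$ and $M_1,F_1>0$, this forces $u_k=w_k=0$, a contradiction. Thus $w\in\HH$ vanishes to infinite order on $\Gamma$, and $w=0$ by Lemma \ref{Ltaylor}.\qed

\begin{remark}
Three questions are not settled here. If $\Omega$ is a polytope that is not of Coxeter type and $h$ is analytic, Theorem \ref{T1} excludes local controllability only for $T<A+b$, and Theorem \ref{T3} does not apply. Next, the positive results use $(H_4)$, so they do not cover a control window that misses the age of male maturity. Finally, the proofs use the product form $\beta(a)h(M)$ of the birth rate, whereas \cite{ST} allows a general function $\beta(a,M)$.
\end{remark}

\end{document}
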